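\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Learning Overspecified Gaussian Mixtures from Any Initialization: Tight Rates for the EM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Global Rates for Overspecified EM}
\institute{}
\maketitle

\begin{abstract}
We study the EM algorithm for fitting a standard Gaussian by a $k$-component mixture whose means are fixed orthogonal images of one unknown vector. For simplex configurations, Assylbekov, Legg and Pak proved exponential convergence in Kullback--Leibler (KL) distance from an unspecified neighborhood of the optimum. We prove it from every initialization and for arbitrary orthogonal matrices, under the necessary condition that the Hessian at the optimum has least eigenvalue $\lambda>0$. For $\lambda\le1/2$ and small $\epsilon$, we determine the worst-case number of iterations needed for accuracy $\epsilon$, jointly in $k$, $\lambda$ and $\epsilon$ and up to absolute constants. For fixed $\lambda$ it is of order $k^{1/8}/\sqrt{\log k}+\log(1/\epsilon)$. The first term comes from a plateau of the likelihood that local analysis cannot see, and it is attained by a regular simplex started from $k$-means. The upper bound rests on Gaussian isoperimetry for the level sets of the likelihood ratio. We also show that sample EM reaches KL error $O(d/n)$ from all initializations simultaneously.
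\end{abstract}

\section{Introduction and Main Results}

Suppose that $Z_1,\dots,Z_n$ are independent draws from $\N(0,I)$ in $\mathbb R^d$, and that the EM algorithm \cite{dlr} is used to fit them with $k\ge2$ components,
\begin{equation}\label{eq:model}
\G(\theta)=\sum_{j=1}^k\pi_j\,\N(R_j\theta,I).
\end{equation}
The positive weights $\pi_j$, which sum to one, and the orthogonal matrices $R_j$ are fixed. Only $\theta\in\mathbb R^d$ is estimated. We measure the error by
\[
D(\theta)=D_{\mathrm{KL}}[\N(0,I)\,\|\,\G(\theta)].
\]

For $k=2$ and $R_1=-R_2=I$, Dwivedi et al.\ \cite{dwivedi} showed that population EM converges exponentially fast if the weights differ, and only polynomially fast if they are equal. Assylbekov, Legg and Pak \cite{alp} considered $R_j=R^{j-1}$, with means forming a regular simplex and weights whose discrete Fourier transform does not vanish. Their main theorem gives constants $\gamma>0$ and $\kappa<1$ such that $D(\theta_t)\le\kappa^tD(\theta_0)$ whenever $\|\theta_0\|\le\gamma$. The radius $\gamma$ comes from a continuity argument, whereas the $k$-means initialization that motivates the model has norm about $\sqrt{2\log k}$. This leaves open the following question:
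\begin{center}
\emph{Is the convergence exponential from every initialization, and how many iterations does EM need in the worst case?}
\end{center}
The answer depends on the model only through $k$ and
\[
\lambda=\lambda_{\min}(A^\top A)\in[0,1],\qquad\text{where } A=\sum_{j=1}^k\pi_jR_j .
\]
For $\lambda>0$ define
\begin{equation}\label{eq:B}
u=\min\Big\{\frac{\log(1/\lambda)}{2\log k},\frac1{10}\Big\},\qquad
\beta=\frac{(1+u)^2}{8(1-u)},\qquad
B=\frac{k^\beta}{\sqrt{\log k}}.
\end{equation}
We always have $1/8\le\beta<0.17$, and for fixed $\lambda$ the number $B$ is of order $k^{1/8}/\sqrt{\log k}$. Throughout, $c$, $C$ and $k_0$ are positive absolute constants.

\begin{theorem}\label{thm:pop}
Let $\lambda>0$. For every $\theta_0\in\mathbb R^d$, the population EM iterates for \eqref{eq:model} satisfy
\begin{enumerate}
\item[(a)] $D(\theta_t)\le(1-c\lambda k^{-1/4})^t\,D(\theta_0)$ for all $t\ge0$;
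\item[(b)] $D(\theta_t)\le(1-\lambda)^{2(t-T_0)}$ for all $t\ge T_0$, where
$T_0=\big\lceil C\big(B+\lambda^{-1}\log(e/\lambda)\big)\big\rceil$.
\end{enumerate}
\end{theorem}

In the setting of \cite{alp} we have $R^k=I$. Then $A$ is normal and its eigenvalues are entries of the discrete Fourier transform of the weights, so $\lambda>0$. Part (a) therefore gives Theorem~1 of \cite{alp} with $\gamma=\infty$ and with an explicit, dimension-free $\kappa$. Part (b) does not involve $\theta_0$ at all.

We also drop the simplex hypothesis. In \cite{alp} it is imposed for every $\theta\ne0$. Read literally, this forces $k\le3$, because an orthogonal matrix always has an invariant line or plane. Our matrices need not commute or form a group.

The next theorem shows that the rates are optimal. Let $T^*(k,\lambda,\epsilon)$ be the supremum of $\min\{t:D(\theta_t)\le\epsilon\}$ over all dimensions, all models \eqref{eq:model} with the given $k$ and $\lambda$, and all $\theta_0$.

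\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(a)] For all $k\ge2$, $0<\lambda\le1/2$ and $0<\epsilon\le c\lambda^3$,
\[
T^*(k,\lambda,\epsilon)\asymp\frac{k^\beta}{\sqrt{\log k}}+\frac{\log(1/\epsilon)}{\lambda}.
\]
\item[(b)] In any model \eqref{eq:model}, if $D(\theta_1)\le\kappa D(\theta_0)$ for all $\theta_0$ near $0$, then $\kappa\ge(1-\lambda)^2$. In particular, $\kappa<1$ requires $\lambda>0$.
\item[(c)] If $k\ge k_0$ and $k^{-1/5}\le\lambda\le1/2$, there are a model with these parameters and a $\theta_0\ne0$ for which $D(\theta_1)\ge(1-C\lambda^{-1}k^{-1/4})D(\theta_0)$.
\end{enumerate}
\end{theorem}

By (b) and (c), the factor $\lambda k^{-1/4}$ in Theorem~\ref{thm:pop}(a) has the right order in each variable when the other is fixed. We do not claim that this factor is jointly optimal. The iteration count in Theorem~\ref{thm:opt}(a) is jointly optimal.

The global guarantee carries over to finite samples.

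\begin{theorem}\label{thm:sample}
Let $\lambda>0$, $\delta\in(0,1)$ and $n\ge C(\log k)^5(B^2+\lambda^{-4})(d+\log(1/\delta))$. With probability at least $1-\delta$, the sample EM iterates satisfy
\[
D(\hat\theta_t)\le C\,\frac{d+\log(1/\delta)}{n}
\]
for all $\hat\theta_0\in\mathbb R^d$ and all $t\ge C(B+\lambda^{-1}\log n)$.
\end{theorem}

The starting point may thus depend on the data, and the final error bound involves neither $k$ nor $\lambda$. The corresponding result in \cite{alp} is local.

Our contributions are the following.
\begin{itemize}
\item We prove a global, dimension-free Polyak--\L ojasiewicz (PL) inequality for \eqref{eq:model}, which yields exponential convergence from every starting point.
\item We find the worst-case iteration complexity up to absolute constants, and show that the regular simplex attains it.
\item We obtain the parametric KL rate for sample EM, uniformly over initializations.
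\end{itemize}

\paragraph{Notation.}
The constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. We write $\varphi$ and $\Phi$ for the univariate standard normal density and distribution function, $\phi$ for the density of $Z\sim\N(0,I)$, and $y_+=\max\{y,0\}$. We abbreviate
\[
\ell=\log k,\quad a=\tfrac12\log(1/\lambda),\quad s_*=(1-u)\ell,\quad
\mu_j=R_j\theta,\quad r=\|\theta\|,\quad s=r^2 ,
\]
and omit the argument $\theta$ when it is fixed.

\subsection*{Related Work}

The passage from population EM to sample EM through a uniform perturbation bound is due to Balakrishnan, Wainwright and Yu \cite{bwy}. For two symmetric components, global behavior is described in \cite{dwivedi}, by Wu and Zhou \cite{wz} for equal weights, and by Weinberger and Bresler \cite{wb} for unequal weights. In particular, global exponential convergence for $R_1=-R_2=I$ and $\lambda>0$ was already known.

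For more components, the closest work is \cite{alp}. From it we take the view of EM as gradient descent on $D$, the role of $A$ in the Hessian at the origin, and the plan of proving a PL inequality \cite{polyak}. Balanov, Huleihel and Bendory \cite{bhb} study cyclic shifts with uniform weights, a case with $\lambda=0$. On pure noise they show that the iterates tend to zero at the slow rate $t^{-1/2}$.

A second line of work lets the means move freely. Xu, Fazel and Du \cite{xfd} prove an $O(t^{-1/2})$ KL bound for gradient EM on a single Gaussian, with a constant exponential in the initialization. We borrow their use of Stein's identity to express the radial derivative of the loss as the mean square of a posterior mean. Zhou et al.\ \cite{zxfd} obtain an $O(t^{-2})$ rate for well-separated mixtures when the weights are also optimized. Wang, Charisopoulos and Fazel \cite{wcf} obtain local, nearly linear convergence by inserting Polyak steps. These papers treat different algorithms and do not determine the cost of EM for \eqref{eq:model}. Conversely, our results concern tied means only.

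The posterior in our lower-bound example is the Gibbs measure of Derrida's random energy model \cite{derrida} with one favored state. We estimate it by the usual truncated second moment method.

\section{Initialization with $k$-means}\label{sec:kmeans}

We first describe the example behind the lower bounds. Fix $0<\lambda\le1/2$. Identify $\mathbb R^{k-1}$ with the hyperplane $\mathbf 1^\perp\subset\mathbb R^k$, let $R$ be the cyclic shift of coordinates, and put
\begin{equation}\label{eq:simplex}
R_j=R^{j-1},\qquad \pi_j=\frac{1-\sqrt\lambda}{k}+\sqrt\lambda\;1_{\{j=1\}},\qquad v=e_1-\frac{\mathbf 1}k .
\end{equation}
On this hyperplane $\sum_jR^{j-1}=0$, so $A=\sqrt\lambda\,I$. The discrete Fourier transform of the weights is $(1,\sqrt\lambda,\dots,\sqrt\lambda)$. For $\theta=\rho v$ with $\rho>0$, the means $\rho(e_j-\mathbf 1/k)$ form a regular simplex centered at the origin.

As observed in \cite{alp}, one such simplex is a fixed point of Lloyd's algorithm. To find its scale, write $Z$ as the projection of $(G_1,\dots,G_k)\sim\N(0,I_k)$ onto $\mathbf 1^\perp$. The first Voronoi cell is $\{G_1=\max_jG_j\}$. Its centroid is a multiple of $v$ by symmetry, and has first coordinate $\E\max_jG_j$. The fixed point is therefore
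\[
\rho=\tfrac{k}{k-1}\,\E\max_jG_j=(1+o(1))\sqrt{2\ell}.
\]
For large $k$, this starting point is covered by the next proposition, which is proved in Appendix~\ref{app:simplex}.

\begin{proposition}\label{prop:simplex}
In the model \eqref{eq:simplex}, let $\theta_0=\rho_0v$ with $\rho_0\ge\sqrt\ell$. Then every $\theta_t$ is a positive multiple of $v$, and the following hold.
\begin{enumerate}
\item[(i)] $D(\theta_t)\ge c\lambda^2(1-\lambda)^{2t}$ for all $t$.
\item[(ii)] If $k\ge k_0$ and $\lambda\ge k^{-1/5}$, then $D(\theta_t)\ge c\lambda$ for all $t\le cB$. Moreover, one EM step from $\sqrt{s_*}\,v$ multiplies $D$ by at least $1-C\lambda^{-1}k^{-1/4}$.
\end{enumerate}
\end{proposition}

The reason for the plateau is as follows. When $s$ is close to $s_*$, the heavy component is too far away to receive much posterior mass. The light components are still close enough that together they imitate a single Gaussian. Neither part produces much gradient.

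\section{Population-Level Analysis}

The E-step computes the posterior weights $w_j$, and the M-step sets $\theta_{t+1}=M(\theta_t)$, where
\begin{equation}\label{eq:M}
w_j(z;\theta)=\frac{\pi_je^{\mu_j^\top z}}{\sum_i\pi_ie^{\mu_i^\top z}},\qquad
M(\theta)=\E\sum_{j=1}^kw_j(Z;\theta)R_j^\top Z .
\end{equation}
Define
\[
W(z)=\sum_jw_j(z;\theta)R_j,\qquad m(z)=W(z)\theta=\sum_jw_j(z;\theta)\mu_j,
\]
\[
H(\theta)=\E[W(Z)^\top W(Z)],\qquad J(\theta)=\theta^\top H(\theta)\theta=\E\|m(Z)\|^2 .
\]
The quantity $J$ is the Fisher divergence between $\N(0,I)$ and $\G(\theta)$. By the following facts, proved in Appendix~\ref{app:em}, it controls the progress made in one step.

\begin{lemma}\label{lem:basic}
For all $\theta$, we have $0\le D(\theta)\le s/2$ and
\begin{gather}
\nabla D(\theta)=\theta-M(\theta)=H(\theta)\theta,\qquad D(\theta)=\int_0^1J(y\theta)\,\frac{dy}{y},\label{eq:grad}\\
D(M(\theta))\le D(\theta)-\tfrac12\|\nabla D(\theta)\|^2,\label{eq:descent}\\
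\|M(\theta)\|^2\le\min\{s-J(\theta),\,2\ell\},\label{eq:norm}\\
e^{-s}(I-A^\top A)\preceq I-H(\theta)\preceq e^{8s}(I-A^\top A).\label{eq:sandwich}
\end{gather}
\end{lemma}

For $r\le1$, \eqref{eq:sandwich} gives $\|H-A^\top A\|_{\mathrm{op}}\le Cr^2$. Hence, by \eqref{eq:grad},
\begin{equation}\label{eq:local}
\|M(\theta)-(I-A^\top A)\theta\|\le Cr^3,\qquad
\big|D(\theta)-\tfrac12\|A\theta\|^2\big|\le Cr^4 .
\end{equation}

The main work lies in the next two lemmas, which hold on all of $\mathbb R^d$ and are proved in Section~\ref{sec:pl}. Both assume $\lambda>0$.

\begin{lemma}[Global PL inequality]\label{lem:pl}
For all $\theta$, we have $\|\nabla D(\theta)\|^2\ge c\lambda k^{-1/4}D(\theta)$.
\end{lemma}

\begin{lemma}[Progress at each radius]\label{lem:profile}
There is an absolute constant $c_1\in(0,1)$ such that $J(\theta)\ge c_1\psi(s)$ for all $\theta$, where
\[
\psi(s)=\begin{cases}\lambda s,&s\le1,\\
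\min\big\{\lambda s,\ \lambda^{9/10},\ B^{-1}e^{|s-s_*|/18}\big\},&s>1.\end{cases}
\]
\end{lemma}

The function $\psi$ translates into a running time as follows.

\begin{lemma}\label{lem:count}
Let $c',C'>0$ be absolute constants and $\sigma\in(0,1]$. Let $(s_t)_{t\ge1}$ be nonnegative, with $s_1\le C'\ell$ and with $s_{t+1}\le s_t-c'\psi(s_t)$ whenever $s_t>\sigma$. Then $s_t\le\sigma$ for some
$t\le C\big(B+\lambda^{-1}\log\frac e{\lambda\sigma}\big)$.
\end{lemma}

\begin{proof}
The sequence decreases until it reaches $[0,\sigma]$. We classify the steps before that time by the term that defines $\psi(s_t)$.

A step with $\psi(s_t)=\lambda s_t$ multiplies $s_t$ by at most $e^{-c'\lambda}$. Since $\log\ell\le\lambda\ell+\log(1/\lambda)$, there are at most $C\ell+C\lambda^{-1}\log\frac e{\lambda\sigma}$ such steps.

There are at most $C\ell\lambda^{-9/10}\le C(\ell^{10}+\lambda^{-1})$ steps with $\psi(s_t)=\lambda^{9/10}$.

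Of the remaining steps, at most $2+CBe^{-i/18}$ have $i\le|s_t-s_*|<i+1$. Summing over the integers $0\le i\le C\ell$ gives $C(\ell+B)$.

Finally, $1+\ell+\ell^{10}\le CB$ because $\beta\ge1/8$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pop}]
Part (a) follows from \eqref{eq:descent} and Lemma~\ref{lem:pl}.

For (b), let $s_t=\|\theta_t\|^2$. By \eqref{eq:norm} and Lemma~\ref{lem:profile}, we have $s_1\le2\ell$ and $s_{t+1}\le s_t-c_1\psi(s_t)$. In particular,
\begin{equation}\label{eq:sum}
\sum_{i\ge t}s_i\le\frac{s_t}{c_1\lambda}\qquad\text{whenever }s_t\le1 .
\end{equation}
Lemma~\ref{lem:count} gives $s_{T_0}\le c_1\lambda/16$, so $\sum_{i\ge T_0}s_i\le1/16$. By \eqref{eq:grad} and \eqref{eq:sandwich}, $s_{t+1}\le(1-\lambda)^2e^{16s_t}s_t$. Therefore, for $t\ge T_0$,
\[
D(\theta_t)\le s_t\le e\,s_{T_0}(1-\lambda)^{2(t-T_0)}\le(1-\lambda)^{2(t-T_0)} .
\]
This proves (b).\qed
\end{proof}

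\begin{proof}[of Theorem~\ref{thm:opt}]
(a) The upper bound follows from Theorem~\ref{thm:pop}(b), since $\log(e/\lambda)\le C\log(1/\epsilon)$.

For the lower bound, take the trajectory of Proposition~\ref{prop:simplex}, let $c_2$ be the constant in its part (i), and suppose $D(\theta_t)\le\epsilon$. If the constant in the hypothesis $\epsilon\le c\lambda^3$ is small enough, then $c_2\lambda^2\ge\epsilon^{2/3}$. As $(1-\lambda)^2\ge e^{-4\lambda}$, we get $t\ge\log(1/\epsilon)/(12\lambda)$. If $k<k_0$ or $\lambda<k^{-1/5}$, then $B\le C/\lambda$ and we are done. Otherwise part (ii) also gives $t\ge cB$.

(b) Let $\xi$ be a unit vector with $A^\top A\xi=\lambda\xi$, put $\theta=r\xi$, and let $r\to0$. If $\lambda>0$, then \eqref{eq:local} gives $D(M(\theta))/D(\theta)\to(1-\lambda)^2$.

If $\lambda=0$, then $\nabla D(\theta)=O(r^3)$. Since $D$ is smooth, $D(\theta)-D(M(\theta))=O(r^6)$. On the other hand,
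\[
s-J=\theta^\top M(\theta)=\E[m(Z)^\top Z]\le\sqrt{dJ}.
\]
For $s\le1$ this gives $J\ge s^2/(4d)$, and then $D\ge r^4/(16d)$ by \eqref{eq:grad}. The ratio thus tends to $1$.

(c) This is the last assertion of Proposition~\ref{prop:simplex}.\qed
\end{proof}

\section{Finite-Sample Analysis}

Sample EM iterates $\hat\theta_{t+1}=M_n(\hat\theta_t)$, where $M_n$ is defined as in \eqref{eq:M} with an average over $Z_1,\dots,Z_n$ in place of the expectation. Put
\[
\bar Z=\frac1n\sum_iZ_i,\qquad \varepsilon_n=\sqrt{\frac{d+\log(1/\delta)}{n}}.
\]
The following bound is proved in Appendix~\ref{app:perturb}.

\begin{lemma}\label{lem:perturb}
Suppose $\varepsilon_n\le1$ and fix $\rho>0$. With probability at least $1-\delta/2$, we have $\|\bar Z\|\le C\varepsilon_n$, $\sup_{\theta\in\mathbb R^d}\|M_n(\theta)\|\le C\sqrt\ell$, and
\[
\sup_{\|\theta\|\le\rho}\|M_n(\theta)-M(\theta)-A^\top\bar Z\|\le C\ell\rho\,\varepsilon_n .
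\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sample}]
The hypothesis on $n$ gives
\begin{equation}\label{eq:n}
\ell^{5/2}\varepsilon_n\le c\min\{B^{-1},\lambda^2\},
\end{equation}
with $c$ as small as we wish. Let $\rho_1=C\sqrt\ell\ge1$ be the bound on $\|M_n\|$ in Lemma~\ref{lem:perturb}. On the ball of radius $\rho_1$, the lemma gives $\|M_n-M\|\le\eta:=C\ell^{3/2}\varepsilon_n$. We also apply the lemma with the radius $\rho_2=4\eta/(c_1\lambda)\le1/2$, and work on the intersection of the two events.

\emph{Reaching the small ball.} By \eqref{eq:norm} and Lemma~\ref{lem:profile},
\[
\|M(\theta)\|\le r-\frac{c_1\psi(s)}{2r}.
\]
For $\rho_2\le r\le\rho_1$ we have $\eta\le c_1\psi(s)/(4r)$. When $r\le1$ this follows from the definition of $\rho_2$. When $r>1$ it follows from \eqref{eq:n}, as $\psi(s)\ge\min\{\lambda,B^{-1}\}$. Thus $\|M_n(\theta)\|^2\le s-c_1\psi(s)/4$ on this range.

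For $r\le\rho_2$ we have $\|M_n(\theta)\|\le(1-c_1\lambda/2)\rho_2+\eta\le\rho_2$. By Lemma~\ref{lem:count}, the iterates therefore enter the ball of radius $\rho_2$ at a time $t_1\le C(B+\lambda^{-1}\log n)$ and never leave it.

\emph{Inside the small ball.} Let $\xi_t=\hat\theta_t-A^{-1}\bar Z$. For $t\ge t_1$, \eqref{eq:local}, Lemma~\ref{lem:perturb} and \eqref{eq:n} give
\[
\|\xi_{t+1}-(I-A^\top A)\xi_t\|\le C\rho_2^3+C\ell\rho_2\varepsilon_n\le\lambda\varepsilon_n .
\]
Also $\|\xi_{t_1}\|\le\rho_2+C\varepsilon_n/\sqrt\lambda\le1$. Hence
\[
\|\xi_t\|\le(1-\lambda)^{t-t_1}+\varepsilon_n\le2\varepsilon_n\qquad\text{for }t\ge t_1+\lambda^{-1}\log n.
\]
For these $t$ we have $\|A\hat\theta_t\|\le C\varepsilon_n$ and $\|\hat\theta_t\|\le C\varepsilon_n/\sqrt\lambda$. By \eqref{eq:local}, $D(\hat\theta_t)\le C\varepsilon_n^2+C\varepsilon_n^4/\lambda^2\le C\varepsilon_n^2$.\qed
\end{proof}

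\section{Proof of the Global PL Inequality}\label{sec:pl}

This section proves Lemmas~\ref{lem:pl} and~\ref{lem:profile}. Both are trivial at the origin, so fix $\theta\ne0$. Let $P=\N(0,I)$ and $P_j=\N(\mu_j,I)$, and set
\[
\Lambda(z)=\frac{d\G}{dP}(z)=\sum_j\pi_je^{\mu_j^\top z-s/2},\qquad U=\log\Lambda+D .
\]
The function $U$ is smooth, convex, Lipschitz and unbounded above. It satisfies $\E U(Z)=0$ and $\nabla U=m$. In particular, $J=\E\|\nabla U\|^2>0$.

If $J$ is small, then some level set of $U$ has small Gaussian surface area. The likelihood ratio is constant on that level set, so its area under the mixture is small too. We exploit this by applying the isoperimetric inequality to each component separately.

We use three classical inequalities, all of which can be found in \cite{blm}. For Lipschitz $F$, the Gaussian Poincar\'e inequality and Gross's logarithmic Sobolev inequality state that
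\[
\operatorname{Var}F(Z)\le\E\|\nabla F\|^2,\qquad
\E\Big[F^2\log\frac{F^2}{\E F^2}\Big]\le2\,\E\|\nabla F\|^2 .
\]
For a convex set $K$ with smooth boundary, the isoperimetric inequality of Borell and of Sudakov and Tsirelson states that
\[
\int_{\partial K}\phi\ \ge\ \varphi\big(\Phi^{-1}(P(K))\big),
\]
where the integral is with respect to surface measure. We also use the function
\[
\Psi(y)=\frac{\Phi(y)}{\varphi(y)}=\int_0^\infty e^{yt-t^2/2}\,dt,
\]
which is increasing and at most $1/\varphi(y)$.

\begin{lemma}\label{lem:level}
Suppose $J\le1/16$, and let $h=(\ell+4)/r-r/2$. There exist $x\ge1$ and $\omega\in[0,1]$ such that
\begin{gather}
J\ge x\varphi(x)/8,\label{L1}\\
\omega\le e^{2-D}\varphi(x)\Psi(r-x),\label{L2}\\
x^2\le h_+^2+8,\label{L3}\\
1-e^{-D}\le4J+\omega,\label{L4}\\
J\ge\lambda s/(4e^4)\quad\text{or}\quad\omega\ge\sqrt\lambda/2.\label{L5}
\end{gather}
\end{lemma}

\begin{proof}
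\emph{Step 1: a level set of small area.} Let $L=\log(1/J)$ and $F=(U-\frac12)_+$. The Poincar\'e inequality gives $\E U^2\le J$, so $P(F>0)\le4J\le e^{-L/2}$. By Jensen's inequality and the logarithmic Sobolev inequality,
\[
\tfrac14P(U\ge1)\cdot\tfrac L2\le\E F^2\cdot\log\frac1{P(F>0)}\le\E\Big[F^2\log\frac{F^2}{\E F^2}\Big]\le2J .
\]
The coarea formula and the Cauchy--Schwarz inequality now give
\[
\int_1^2\Big(\int_{\{U=\tau\}}\phi\Big)d\tau=\E\big[\|m\|\,1_{\{1\le U\le2\}}\big]\le\sqrt{J\,P(U\ge1)}\le\frac{4J}{\sqrt L}.
\]
The right side is less than $\varphi(1)$, so it equals $\varphi(x)$ for some $x\ge1$. Then $x^2/2\le L+\frac12\log L\le2L$, which proves \eqref{L1}.

Choose $\tau\in[1,2]$ such that the convex set $K=\{U\le\tau\}$ satisfies $\int_{\partial K}\phi\le\varphi(x)$. Its boundary is smooth, because $U$ is convex and $\tau>\inf U$. Define $\omega=\G(K^c)$.

\emph{Step 2: isoperimetry for the components.} We have $P(K)\ge1-J>1/2$, so isoperimetry gives $\Phi^{-1}(P(K))\ge x$. Put $b_j=\Phi^{-1}(P_j(K))$. By the Neyman--Pearson lemma, among sets of given $P$-measure, a half-space with outer normal $\mu_j$ has the least $P_j$-measure. Hence $b_j\ge x-r$. Isoperimetry for each $P_j$ gives
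\begin{equation}\label{eq:area}
\sum_j\pi_j\varphi(b_j)\le\int_{\partial K}\Lambda\phi=e^{\tau-D}\int_{\partial K}\phi\le e^{2-D}\varphi(x).
\end{equation}
Since $P_j(K^c)=\Psi(-b_j)\varphi(b_j)\le\Psi(r-x)\varphi(b_j)$, this proves \eqref{L2}.

\emph{Step 3: the number of components.} We have
\[
\G(K)\ge e^{-D-1}P(|U|\le1)\ge\tfrac{15}{16}e^{-D-1}\ge2e^{-D-2}.
\]
Let $S=\{j:\pi_j>e^{-D-2}/k\}$. The indices outside $S$ contribute at most $e^{-D-2}$ to $\G(K)$.

If $j\in S$ and $z\in K$, then $\pi_je^{\mu_j^\top z-s/2}\le\Lambda(z)\le e^{2-D}$, so $\mu_j^\top z\le s/2+\ell+4$. Under $P_j$, the variable $\mu_j^\top z$ has law $\N(s,s)$. Thus $b_j\le h$ for $j\in S$. By \eqref{eq:area},
\[
e^{-D-2}\le\sum_{j\in S}\pi_j\Psi(b_j)\varphi(b_j)\le\Psi(h_+)\,e^{2-D}\varphi(x)\le e^{2-D}\frac{\varphi(x)}{\varphi(h_+)} .
\]
This is \eqref{L3}.

\emph{Step 4: the mass outside $K$.} We have $e^D-1=\E[e^U-1-U]$. The integrand is at most $4U^2$ on $K$, and at most $e^U=e^D\Lambda$ on $K^c$. So $e^D-1\le4J+e^D\omega$, which implies \eqref{L4}.

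Finally, $A\theta=\E[\Lambda m]$, with $\Lambda\le e^2$ on $K$ and $\|m\|\le r$ everywhere. Therefore
\[
\sqrt\lambda\,r\le\|A\theta\|\le e^2\sqrt J+r\omega,
\]
which implies \eqref{L5}.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pl}]
By \eqref{eq:grad}, $\|\nabla D\|\ge J/r$. It thus suffices to show that $J^2\ge c\lambda k^{-1/4}sD$.

If $s\ge8\ell$, then $s-J=\theta^\top M(\theta)\le r\sqrt{2\ell}\le s/2$, and so $J^2\ge s^2/4\ge sD/2$.

Assume now that $s<8\ell$, so that $D\le4\ell$. If $J>1/16$, or if the number $x$ of Lemma~\ref{lem:level} has $x^2\le\ell/8$, then $J\ge ck^{-1/16}$. The claim then follows from $sD\le32\ell^2\le Ck^{1/8}$. In the remaining case, \eqref{L1} gives
\begin{equation}\label{eq:phix}
\varphi(x)\le CJ/\sqrt\ell .
\end{equation}

Let $y=r/2-D/r\ge0$. We claim that
\begin{equation}\label{eq:omega}
\omega\le C\varphi(x)\exp\big(\tfrac12\min\{y,h_+\}^2\big).
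\end{equation}
If $x\ge y$, then \eqref{L2} gives $\omega\le e^{2-D}\varphi(x)/\varphi(r-y)=e^2\varphi(x)/\varphi(y)$. If $x<y$, then $\omega\le1\le\varphi(x)/\varphi(y)$. In addition, \eqref{L3} gives $\omega\le1\le e^4\varphi(x)/\varphi(h_+)$. Together these prove \eqref{eq:omega}.

Put $\ell'=\ell+4$, and regard $y$ and $h$ as functions of $r$ with $D$ held fixed. The first increases, the second decreases, and both equal $(\ell'-D)/(2\sqrt{\ell'+D})$ at $r^2=\ell'+D$. Hence
\[
\tfrac12\min\{y,h_+\}^2\le\tfrac18(\ell'-D)_+\le\tfrac18(\ell'-D/4),
\]
where the last step uses $D\le4\ell$. Let $V=k^{1/8}/\sqrt\ell$, and note that $V\ge c$. Then \eqref{eq:phix} and \eqref{eq:omega} yield
\[
\omega\le CVJe^{-D/32}.
\]

If $D\le1$, then \eqref{L4} gives $D/2\le4J+\omega\le CVJ$. If $D>1$, then \eqref{L4} gives $\omega\ge1/3$, so $D\le32e^{D/32}\le CVJ$. Thus $J\ge cD/V$ in both cases.

Since $s<8\ell$ and $\omega\le CVJ$, each alternative in \eqref{L5} implies $J\ge c\lambda s/(V\ell)$. Multiplying the two lower bounds on $J$ and using $V^2\ell=k^{1/4}$ finishes the proof.\qed
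\end{proof}

For Lemma~\ref{lem:profile} we need the two functions
\begin{equation}\label{eq:fg}
f(s)=\frac{(a+s/2)^2}{2s},\qquad g(s)=\frac{(\ell-s/2)^2}{2s}.
\end{equation}
If $a\le\ell/10$, then $s_*=\ell-a$ and $f(s_*)=g(s_*)=\beta\ell$. This crossing is the origin of the exponent in \eqref{eq:B}.

\begin{proof}[of Lemma~\ref{lem:profile}]
For all $s$ we have $\psi(s)\le\min\{\lambda s,\lambda^{9/10}\}$. We may therefore assume that $J\le1/16$ and, by \eqref{L5}, that $\omega\ge e^{-a}/2$. Let $a'=a+3$. If $x^2\le3.4a'+8$, then \eqref{L1} gives $J\ge c\lambda^{0.85}$, which is enough. So assume also that
\begin{equation}\label{eq:xlarge}
x^2>3.4a'+8 .
\end{equation}

\emph{Step 1: the range of the parameters.} By \eqref{L2}, $\varphi(x)\Psi(r-x)\ge e^{-a'}$. Since $\varphi(x)\Psi(0)=\frac12e^{-x^2/2}<e^{-a'}$, we must have $r>x$. Using $\Psi\le1/\varphi$, we also get $e^{s/2-rx}\ge e^{-a'}$, that is,
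\begin{equation}\label{eq:xf}
x\le r/2+a'/r .
\end{equation}
The right side increases for $r\ge\sqrt{2a'}$, and our $r$ lies in this range because $r>x$. At $r=3\sqrt{a'}$ it equals $\frac{11}6\sqrt{a'}$, and $(11/6)^2<3.4$. So \eqref{eq:xlarge} forces $s>9a'\ge27$.

Next, \eqref{L3} and \eqref{eq:xlarge} give $h>\sqrt{3.4a'}$. This excludes $s>2\ell$, for which $h\le4/r<1$. It also excludes $a\ge\ell/10$, for which $h\le10a'/r-r/2\le\frac{11}6\sqrt{a'}$. We conclude that
\[
9a'<s\le2\ell,\qquad a<\ell/10,\qquad s_*=\ell-a .
\]

\emph{Step 2: a bound on $x$.} Suppose first that $s\le s_*$. By \eqref{eq:xf}, $x^2/2\le f(s)+2$. On $[s,s_*]$ we have $f'\ge\frac18-\frac1{162}\ge\frac19$, so $f(s)\le\beta\ell-(s_*-s)/9$.

Suppose next that $s\ge s_*$, so that $s\ge0.9\ell$. By \eqref{L3}, $x^2/2\le g(s)+C$. The function $g$ is convex with $g(2\ell)=0$. Its chord over $[s_*,2\ell]$ has slope $-\beta\ell/(\ell+a)\le-\frac18$, so $g(s)\le\beta\ell-(s-s_*)/8$.

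In both cases, for an absolute constant $C_0>0$,
\[
\Delta:=\beta\ell+C_0-x^2/2\ \ge\ |s-s_*|/9 .
\]

\emph{Step 3: conclusion.} Since $x\ge1$, we have $\ell/8\le x^2/2+\Delta\le x^2e^\Delta$. By \eqref{L1},
\[
J\ge c\sqrt\ell\,e^{-\Delta/2}\cdot k^{-\beta}e^{\Delta}\ge cB^{-1}e^{|s-s_*|/18}\ge c\,\psi(s),
\]
where the last inequality uses $s>1$.\qed
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:simplex}}\label{app:simplex}

\paragraph{Step 1. Reduction to a monotone scalar map.}
At $\theta=\rho v$ we have $w_j\propto\pi_je^{\rho G_j}$, so $w_2,\dots,w_k$ are exchangeable, jointly with $w_1$. Read indices modulo $k$. For $1\le p\le k-1$, the sum $\sum_i\E[w_iw_{i+p}]$ has exactly two terms containing $w_1$. Its value $\nu\ge0$ therefore does not depend on $p$. It follows that
\[
H=\Big(\E\sum_jw_j^2\Big)I+\nu\sum_{p=1}^{k-1}R^p=q(\rho)I,\qquad
q(\rho)=\E\sum_jw_j^2-\nu .
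\]
Thus $M(\rho v)=(1-q(\rho))\rho v$, and \eqref{eq:sandwich} gives $1-q(\rho)\ge e^{-s}(1-\lambda)>0$.

The map $\rho\mapsto(1-q(\rho))\rho$ is nondecreasing, since $M$ is the gradient of a convex function (Appendix~\ref{app:em}). We may therefore bound $\|\theta_t\|$ from below by following a trajectory that starts closer to the origin on the same ray. Such bounds transfer to $D$, because \eqref{eq:grad} and Lemma~\ref{lem:profile} give
\begin{equation}\label{eq:Dlower}
D(\theta)\ge\tfrac12c_1\lambda\min\{s,1\}.
\end{equation}

\paragraph{Step 2. Proof of (i).}
We have $\|\theta_0\|^2\ge\ell/2\ge\lambda/2$. Compare with the trajectory whose squared norms $s_t$ start at $s_0=\lambda/2$. By \eqref{eq:sum}, $\sum_ts_t\le1/(2c_1)$. Since $s_{t+1}\ge e^{-2s_t}(1-\lambda)^2s_t$, we obtain $s_t\ge c\lambda(1-\lambda)^{2t}$. Now apply \eqref{eq:Dlower}.

\paragraph{Step 3. The plateau.}
Assume $k\ge k_0$ and $\lambda\ge k^{-1/5}$, so that $a\le\ell/10$. Let $\rho^2\in[s_*-1,s_*]$. For $k_0$ large enough, this interval lies in $[0.8\ell,\ell]$. Put $X_j=e^{\rho G_j-\rho^2/2}$.

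The variables $X_j1_{\{G_j\le\rho\}}$ are independent, have mean $1/2$, and are at most $\sqrt k$. By Chebyshev's inequality, $k^{-1}\sum_jX_j\ge1/4$ with probability at least $1-8/\sqrt k$. Since $\pi_j\ge1/(4k)$, on this event we have $w_j\le\min\{1,16\pi_jX_j\}$.

The weights satisfy $\pi_1\le2e^{-a}$, and $\pi_j\le e^{-\ell}$ for $j\ge2$. For $b\in\{a,\ell\}$, write
\[
e^{-b}X_j=e^{\rho(G_j-y_b)},\qquad y_b=\frac\rho2+\frac b\rho\in\Big[\frac\rho2,\frac{7\rho}4\Big].
\]
From $\varphi(y+t)\le\varphi(y)e^{-yt}$ we get
\[
\E\min\{1,e^{2\rho(G_j-y_b)}\}\le\varphi(y_b)\Big(\frac1{y_b}+\frac1{2\rho-y_b}\Big)\le\frac{6\varphi(y_b)}\rho .
\]
In the notation \eqref{eq:fg}, $y_a^2/2=f(\rho^2)$ and $y_\ell^2/2-\ell=g(\rho^2)$. Both functions equal $\beta\ell$ at $s_*$, and their derivatives are at most $1$ in absolute value on $[0.8\ell,\ell]$. Consequently,
\begin{equation}\label{eq:q}
q(\rho)\le\E\sum_jw_j^2\le\frac8{\sqrt k}+\frac C{\sqrt\ell}\big(e^{-f(\rho^2)}+e^{-g(\rho^2)}\big)\le\frac{Ck^{-\beta}}{\sqrt\ell}=\frac C{B\ell}.
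\end{equation}

\paragraph{Step 4. Proof of (ii).}
By \eqref{eq:q}, a step from the interval $[s_*-1,s_*]$ lowers $\rho^2$ by at most $2\rho^2q(\rho)\le C/B$. The trajectory started at $\rho^2=s_*\le\rho_0^2$ therefore stays in the interval for all $t\le cB$. Step~1 then gives $D(\theta_t)\ge c\lambda$ for these $t$.

For $k_0$ large enough, the first step from $\rho=\sqrt{s_*}$ ends at a point $\rho'$ with $\rho'^2\ge s_*-1$. By \eqref{eq:grad} and \eqref{eq:q},
\[
D(\rho v)-D(\rho'v)=\|v\|^2\int_{\rho'}^{\rho}q(y)\,y\,dy\le\frac C{B\ell}\cdot\frac CB\le Ck^{-1/4}.
\]
Dividing by $D(\rho v)\ge c\lambda$ proves the last assertion.\qed

\section{Population EM Properties}\label{app:em}

We justify \eqref{eq:M} and prove Lemma~\ref{lem:basic}.

\subsection{The update and the loss}

The M-step maximizes $-\frac12\E\sum_jw_j(Z;\theta)\|Z-R_j\theta'\|^2$ over $\theta'$. By orthogonality, this equals $\theta'^\top M(\theta)-\frac12\|\theta'\|^2$ up to a constant, so the maximizer is $M(\theta)$.

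We have $D(\theta)=s/2-\Gamma(\theta)$, where $\Gamma(\theta)=\E\log\sum_j\pi_je^{\mu_j^\top Z}$. The function $\Gamma$ is smooth and convex, with $\nabla\Gamma=M$. Jensen's inequality gives $\Gamma\ge0$, and $D\ge0$ because it is a KL divergence. So both lie in $[0,s/2]$.

The convexity bound $\Gamma(\theta')\ge\Gamma(\theta)+M(\theta)^\top(\theta'-\theta)$, taken at $\theta'=M(\theta)$, gives \eqref{eq:descent}.

\subsection{The matrix form of the operator}

Since $\nabla_zw_j=w_j(\mu_j-m)$, Stein's identity $\E[w_jZ]=\E\nabla_zw_j$ yields
\[
M(\theta)=\sum_jR_j^\top\E[w_j(R_j-W)]\theta=(I-H)\theta .
\]
Thus $\nabla D=H\theta$ and $\theta^\top\nabla D=J$. Integrating along the ray from $0$ to $\theta$ completes \eqref{eq:grad}.

The matrix $W$ is an average of orthogonal matrices, so $0\preceq H\preceq I$. Hence $\|M(\theta)\|^2\le\theta^\top(I-H)\theta=s-J$. Also, for any unit vector $\xi$,
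\[
\xi^\top M(\theta)\le\E\max_j(R_j\xi)^\top Z\le\sqrt{2\ell}.
\]
This proves \eqref{eq:norm}.

Finally, let $S_{ij}=(R_i-R_j)^\top(R_i-R_j)\succeq0$. Expanding the products shows that
\[
I-H=\sum_{i<j}\E[w_iw_j]\,S_{ij},\qquad I-A^\top A=\sum_{i<j}\pi_i\pi_jS_{ij}.
\]
Jensen's inequality in the denominator of $w_j$ gives $w_j\le\pi_je^{(\mu_j-A\theta)^\top z}$. As $\|\mu_i+\mu_j-2A\theta\|\le4r$, it follows that $\E[w_iw_j]\le\pi_i\pi_je^{8s}$. In the other direction,
\[
\E[w_iw_j]\ge\exp\E\log(w_iw_j)=\pi_i\pi_je^{-2\Gamma}\ge\pi_i\pi_je^{-s}.
\]
This proves \eqref{eq:sandwich}.\qed

\section{Perturbation Bound}\label{app:perturb}

We prove Lemma~\ref{lem:perturb} by chaining. We use three facts from \cite[Chapter~2]{vershynin}.
\begin{itemize}
\item The maximum of the absolute values of $k$ standard Gaussian variables has sub-Gaussian norm at most $C\sqrt\ell$.
\item The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.
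\item (Bernstein's inequality.) With probability at least $1-2e^{-y}$, the average of $n$ i.i.d.\ variables of sub-exponential norm at most $b$ is within $Cb(\sqrt{y/n}+y/n)$ of its mean.
\end{itemize}

Let $\mathcal V$ be a $1/2$-net of the unit sphere with $|\mathcal V|\le5^d$. Then $\|z\|\le2\max_{\xi\in\mathcal V}\xi^\top z$ for all $z$. Define
\[
F_{\theta,\xi}(z)=\sum_jw_j(z;\theta)(R_j\xi)^\top z,\qquad N_\xi(z)=\max_j|(R_j\xi)^\top z| .
\]
The sample average of $F_{\theta,\xi}$ is $\xi^\top M_n(\theta)$, and $|F_{\theta,\xi}|\le N_\xi$ for every $\theta$. Apply Bernstein's inequality with $y=Cn\varepsilon_n^2$ to $\xi^\top Z$ and to $N_\xi(Z)$, and take a union bound over $\mathcal V$. This gives the first two bounds of the lemma with probability at least $1-\delta/4$.

The derivative of $F_{\theta,\xi}(z)$ with respect to $\theta$ in a direction $\zeta$ is the covariance of $(R_j\xi)^\top z$ and $(R_j\zeta)^\top z$ under the weights $w_j$. Hence
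\[
|F_{\theta,\xi}-F_{\theta',\xi}|\le N_\xi N_{\theta-\theta'},
\]
and this increment has sub-exponential norm at most $C\ell\|\theta-\theta'\|$.

Let $\mathcal T_0=\{0\}$. For $i\ge1$, let $\mathcal T_i$ be a $2^{-i}\rho$-net of the ball of radius $\rho$, with $|\mathcal T_i|\le(3\cdot2^i)^d$. Apply Bernstein's inequality with $y=Ci\,n\varepsilon_n^2$ to the increment for every $\xi\in\mathcal V$ and every pair in $\mathcal T_i\times\mathcal T_{i-1}$ at distance at most $3\cdot2^{-i}\rho$. For $C$ large enough, the total failure probability over all $i$ is at most $\delta/4$.

Outside the failure event, we sum the increments along the nearest net points to $\theta$ and use continuity. For every $\|\theta\|\le\rho$ this gives
\[
\|(M_n-M)(\theta)-(M_n-M)(0)\|\le C\ell\rho\sum_{i\ge1}2^{-i}\big(\sqrt i\,\varepsilon_n+i\varepsilon_n^2\big)\le C\ell\rho\,\varepsilon_n .
\]
Since $M_n(0)=A^\top\bar Z$ and $M(0)=0$, this is the third bound.\qed

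\end{document}
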